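# Random projections are optimal monotone tests for small biclusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bicluster in a matrix of symbols is a set of rows that agree on a set of columns. Lonardi, Szpankowski and Yang search for an $r\times c$ bicluster in an $n\times m$ matrix by grouping the rows on random sets of columns. We determine the best exponent that a *monotone* test can achieve for the associated detection problem. Such a test is a circuit of nondecreasing real gates. It must accept whenever the bicluster is present, even if all other entries are missing, and it must reject at least half of all random matrices.

For uniformly random symbols from an alphabet of size $a$, we obtain two tight bounds. First, let $a$ be fixed, let $n$ and $m$ be polynomially related, and let $r\le n^{1-\delta}$, $c\le m^{1-\delta}$ be a statistically significant size, with $\delta>0$ fixed. Then the smallest test has size $(m/c)^{(1+o(1))\log_a(n/r)}$. Second, let $a$ exceed every power of $\ln n$, with $a,m,r=n^{o(1)}$, $r,c\ge\ln^2n$ and $m/c=a^\kappa$ for a fixed real $\kappa\ge0$. Then the size is $n^{1+\kappa+o(1)}$, which is the running time of the original algorithm. Projections attain both bounds. No complexity assumption is used.

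## 1 Introduction

Biclustering looks for objects that are similar on an unknown subset of their attributes. In gene expression analysis, the objects are genes and the attributes are experimental conditions. After discretization, the data is an $n\times m$ matrix over an alphabet of size $a$, and one seeks $r$ rows that are identical on $c$ columns.

Lonardi *et al.* [10] attack this problem by random projections. They draw $k$ columns, group the rows by the string that they show there, and inspect the large groups. With $k\approx\log_a n$, about $(m/c)^k$ iterations suffice to find an implanted bicluster. Procopiuc *et al.* [16], Murali and Kasif [13], and Olson and Lyons [15] obtain bounds of the same form for related sampling methods. In each case the logarithm of the number of trials is a product of two logarithms divided by a third. We ask whether a more elaborate search can reduce this quantity.

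The known hardness results do not settle the question. Manurangsi [11] and Manurangsi *et al.* [12] give lower bounds for finding bicliques, but these are conditional and do not fix the constant in the exponent. Moreover, a refutation of the Exponential Time Hypothesis, a usual source of such bounds, has been announced (see [1]). O'Donnell *et al.* [14] prove an unconditional bound for the related problem of finding two similar rows, but only for locality-sensitive hash families.

We work with monotone circuits, which can express the frequency test of [10] as well as any combination of sums, minima, maxima and thresholds. Razborov [18] and Alon and Boppana [2] developed the approximation method for these circuits, and Pudlák [17] extended it to real gates. The closest earlier results concern cliques in random graphs. Rossman [19] obtains the average-case bound $n^{k/4+O(1)}$ for cliques of fixed size $k$. Cavalar *et al.* [6] treat growing cliques with a sunflower lemma based on Janson's inequality. Błasiok and Meierhöfer [4] show that separating $G(n,1/2)$ from a clique on $n^{1-\delta}$ vertices takes size $n^{\Theta(\delta^2\log n)}$. Splitting the vertices into rows and columns transfers their lower bound to square biclusters, with an unspecified constant in the exponent.

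We determine that constant for biclusters. Our bound allows unbalanced shapes, real gates and any memoryless source. It also charges for not knowing the common string, which makes the exponent exact in a range where the running time is polynomial. The proof takes its closure operation and its attention to unions of two small patterns from [19], and its use of Janson's inequality from [19, 6]. The main added step is to count the relevant patterns above every common subpattern, at all values of a gate at once. These counts combine with no loss in the leading term.

Section 2 defines the model, and Section 3 expresses projections in it. Section 4 states the lower bound. Section 5 gives matching circuits and discusses what remains open. The proof of the lower bound is in the Appendix.

## 2 Notations and problem definition

Let $\Sigma$ be an alphabet of size $a\ge2$. We write $X$ for a random $n\times m$ matrix whose entries come from a memoryless source with positive probabilities $p_1,\dots,p_a$. The largest and smallest of these are $p_{\max}$ and $p_{\min}$.

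For every row $i$, column $j$ and symbol $\sigma$, a Boolean variable $z_{i,j,\sigma}$ records that $\sigma$ was observed in position $(i,j)$. An *input* is the set $Z$ of variables that equal 1. A matrix has one such variable in each position, and a missing entry has none.

A *pattern* $V$ is a set of rows and labelled columns $(j,\sigma)$ in which no column is labelled twice. It has *type* $(x,y)$ if it has $x$ rows and $y$ labelled columns. We set
$$[V]=\{z_{i,j,\sigma}: i\in V,\ (j,\sigma)\in V\},\qquad e(V)=|[V]|=xy .$$
An input $Z$ *contains an $r\times c$ bicluster* if $[V]\subseteq Z$ for some $V$ of type $(r,c)$.

**Example 1** *The matrix with rows* **012**, **112**, **210** *contains the $2\times2$ bicluster given by rows $1,2$ and labelled columns $(2,\mathbf 1),(3,\mathbf 2)$. The corresponding input $[V]$ keeps these four entries and leaves the other five missing.*

A *monotone circuit* has variables and real constants at its leaves. Each gate applies an arbitrary function $\varphi:\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments. The circuit *accepts* when its output is at least 1. Its *size* is its number of nodes.

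BICLUSTER DETECTION$(r,c)$ problem

**Instance:** An input $Z$.

**Question:** Does $Z$ contain an $r\times c$ bicluster?

A *detector* is a monotone circuit that accepts every yes-instance and accepts $X$ with probability at most $1/2$. We write $\mathbf S(r,c)$ for the smallest size of a detector.

Missing entries are an essential part of this definition. On complete matrices, the negation of a variable is the OR of the other variables in its position, so monotonicity would be no restriction.

## 3 Search by projections

When no subsets of the projection are examined, the estimate in [10] for the success probability of one iteration is
$$\left(1-a^{-k}\right)^{n-r}\frac{c!}{(c-k)!\,m^k}.$$
For $k=\lceil\log_an\rceil$ and $c\ge k^2$, this gives $\Theta((m/c)^k)$ iterations, each taking time $O(nm)$.

For circuits it is convenient to fix the projections in advance. Given $k\le c$, divide the columns into $\lfloor c/k\rfloor$ nearly equal *blocks*. Each block has at most $4km/c$ columns, and any $c$ columns include $k$ from one block. The blocks have at most $m(4em/c)^k$ subsets of size $k$ in total.

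```
PROJECTION_TEST(Z, r, c, k)
1  for every set S of k columns inside one block
2      for every labelling w of S
3          count the rows i with z[i,j,w_j] = 1 for all j in S
4  accept if some count is at least r
```

Figure 1: The frequency test, written as a monotone computation

The test in Figure 1 accepts every yes-instance. We analyze it under the following assumption.

> **(A)** The source is fixed, $\ln m=\Theta(\ln n)$, and both $n/r$ and $m/c$ grow faster than every power of $\ln n$.

Define
$$T(p)=\exp\left(\frac{\ln(n/r)\,\ln(m/c)}{\ln(1/p)}\right).$$
For $L=\ln(1/p_{\max})$, choose
$$\eta=\sqrt{\frac{\ln\ln n}{\ln(m/c)}},\qquad k=\min\left\{c,\left\lceil\frac{(1+\eta)\ln(en/r)}{L}\right\rceil\right\},\qquad s=\left\lceil\frac2\eta\left(1+\frac{2\ln m}{L}\right)\right\rceil .$$
Under (A) we have $\eta\to0$ and $s=O(\ln^{3/2}n)$.

**Lemma 1** *Under (A), the projection test has size at most $T(p_{\max})^{1+o(1)}n^{O(1)}$. If $k<c$ and $n$ is large, then with probability at least $1-m^{-k}$ no $\max\{r,s\}$ rows of $X$ agree on $k$ columns.*

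**Proof** There are at most $m(4eam/c)^k$ pairs $(S,w)$, and each needs $O(nk)$ nodes. Since $k\le(1+o(1))\ln(n/r)/L$, the size bound follows.

Put $\rho=\max\{r,s\}$. Any $\rho$ given rows agree on a given column with probability $\sum_\sigma p_\sigma^\rho\le e^{-L(\rho-1)}$. Also $\binom n\rho\le(en/r)^\rho\le e^{\rho kL/(1+\eta)}$. The union bound therefore gives a failure probability of at most
$$\exp\left(k\left(\ln m+L-\frac{\rho L\eta}{1+\eta}\right)\right)\le m^{-k}.\qquad\square$$

## 4 Lower bound analysis

The lower bound applies even to circuits that accept only a random bicluster. An *implant* $P$ is a pattern consisting of $r$ uniformly chosen rows and $c$ uniformly chosen columns. Its columns are labelled independently, using a distribution on $\Sigma$ with two properties:

- every label has probability at most $\pi$;
- every possible label has source probability at least $p$, where $0<p<1$.

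The *advantage* of a circuit is $\Pr\{[P]\text{ is accepted}\}-\Pr\{X\text{ is accepted}\}$. A detector has advantage at least $1/2$ for every label distribution.

**Theorem 1** *Let $N=nma$, $L=\ln(1/p)$, $h=1+(\ln N)/L$ and $D=32h^2\ln N$. Suppose that $n/r\ge D$ and $m/(\pi c)\ge D$. Then every monotone circuit with advantage at least $1/3$ has size at least*
$$\frac1{23}\exp\left(\frac1L\,\ln\frac{n}{Dr}\,\ln\frac{m}{D\pi c}\right).$$

By averaging, the bound also holds for a randomly chosen circuit of bounded size. When $p$ is bounded away from 1, the loss factor is $D=O(\ln^3N)$.

The quantity $T(p)$ has a simple interpretation. Consider a sample of $n/r$ rows and $m/c$ columns, which is just large enough to meet the implant. The expected number of $x\times y$ submatrices of the sample filled with one symbol of probability $p$ is roughly
$$(n/r)^x(m/c)^yp^{xy}.$$
This equals $T(p)$ along the whole line $y=\ln(n/r)/L$, which column sampling crosses. It also equals $T(p)$ along the whole line $x=\ln(m/c)/L$, which row sampling crosses. The proof shows that a circuit must cross one of these lines, and that it cannot do so more cheaply by joining two smaller patterns.

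## 5 Implementation and matching bounds

### 5.1 Fixed alphabets

**Theorem 2** *Assume (A), and suppose that $X$ contains an $r\times c$ bicluster with probability at most $1/3$. Then*
$$T(p_{\max})^{1-o(1)}\le\mathbf S(r,c)\le T(p_{\max})^{1+o(1)}\,n^{O(1)} .$$
*If $r\ge\ln^2n$, the projection test itself attains the upper bound.*

**Proof** For the lower bound, label every column by the most frequent symbol and apply Theorem 1 with $\pi=1$ and $p=p_{\max}$. By (A), $\ln D$ is negligible against both $\ln(n/r)$ and $\ln(m/c)$.

For the upper bound, use the parameters of Lemma 1. If $k=c$, the projection test is exact. If $k<c$ and $r\ge s$, it accepts $X$ with probability $o(1)$. These cases cover $r\ge\ln^2n$.

It remains to treat $k<c$ and $r<s$. Here we follow each projection by an exhaustive search among the matching rows. Put $q=2s^2$. Take a universal family of $O(n^2)$ maps $\chi$ from the rows to $\{1,\dots,q\}$, so that any two rows collide under at most a $1/q$ fraction of the maps [5]. On any set of at most $s$ rows, more than half of the maps are injective.

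For each $(S,w)$ and each $\chi$, form an input with $q$ rows by setting
$$z'_{u,j,\sigma}=\bigvee_{i:\,\chi(i)=u}\Big(z_{i,j,\sigma}\wedge\bigwedge_{l\in S}z_{i,l,w_l}\Big).$$
Test it for an $r\times c$ bicluster by trying all sets of $r$ rows and counting the columns in which they share a symbol. This computation is monotone. Accept if, for some $(S,w)$, the test succeeds for a majority of the maps.

Suppose that the input contains a bicluster. Some $(S,w)$ matches all its rows, and every map that is injective on those rows succeeds. Hence the circuit accepts.

With probability at least $2/3-o(1)$, the matrix $X$ has no $r\times c$ bicluster and every $(S,w)$ matches fewer than $s$ rows. A map that is injective on the matching rows merely copies them, so its test fails. Hence the circuit rejects.

The size has been multiplied by $q^rn^{O(1)}$. Since $r<s$, we have $\ln(n/r)\sim\ln n$, and so
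$$r\ln q=O(\eta^{-1}\ln n\,\ln\ln n)=O(\eta\ln n\,\ln(m/c))=o(\ln T(p_{\max})).\qquad\square$$

If $r\le n^{1-\delta}$ and $c\le m^{1-\delta}$ for a fixed $\delta>0$, the polynomial factor is absorbed. For a uniform source we then get
$$\mathbf S(r,c)=(m/c)^{(1+o(1))\log_a(n/r)}.$$
Thus the projection can be shortened from $\log_an$ to about $\log_a(n/r)$, and no monotone test improves the leading term further. The same analysis applies to the area, which is the objective in [10].

**Corollary 1** *Fix the source and $0<\delta<1$, and let $m=n$. Consider monotone circuits that accept every input with a bicluster of area at least $n^{2-\delta}$ and accept $X$ with probability at most $1/2$. The smallest has size*
$$\exp\left(\frac{(\delta^2+o(1))\ln^2n}{4\ln(1/p_{\max})}\right).$$

**Proof** For the lower bound, take $r=c=\lceil n^{1-\delta/2}\rceil$ in Theorem 1, with labels as in Theorem 2.

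For the upper bound, take each $r$ between $n^{1-\delta}$ and $n$, with $c=\lceil n^{2-\delta}/r\rceil$. Reduce $r$ and $c$, if necessary, to $\lfloor ne^{-\sqrt{\ln n}}\rfloor$. Now (A) holds uniformly over these shapes. Moreover $\ln(n/r)+\ln(n/c)\le(\delta+o(1))\ln n$, so the product of the two logarithms is at most $(\delta^2/4+o(1))\ln^2n$. Take the OR of the at most $n$ projection tests. By Lemma 1, each accepts $X$ with probability $n^{-\omega(1)}$. □

A detector must handle the least informative string. If the string is instead drawn from a nonuniform source, a better exponent is possible. It is determined by the rarest symbol alone.

**Theorem 3** *Assume (A) and $r,c\ge\ln^2n$, and draw the labels of the implant from the source. The smallest monotone circuit with advantage at least $1/3$ has size between $T(p_{\min})^{1-o(1)}$ and $T(p_{\min})^{1+o(1)}n^{O(1)}$.*

**Proof** The lower bound is Theorem 1 with $\pi=1$ and $p=p_{\min}$.

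Let $\sigma$ be a rarest symbol. With probability $1-o(1)$, at least $c'=\lfloor p_{\min}c/2\rfloor$ columns of the implant carry $\sigma$. Run the projection test for $r\times c'$ with $L=\ln(1/p_{\min})$, using only the labelling $w=\sigma^k$. We have $k<c'$ and $r\ge s$. Any $r$ given rows all carry $\sigma$ in a given column with probability $e^{-Lr}$. The proof of Lemma 1 therefore gives the stated size and shows that $X$ is accepted with probability $o(1)$. □

### 5.2 Growing alphabets

For large alphabets the algorithm of [10] can run in polynomial time, and polynomial factors can no longer be ignored. In the range of the next theorem it makes $n^{\kappa+o(1)}$ iterations and takes time $n^{1+\kappa+o(1)}$.

**Theorem 4** *Let the source be uniform, with $a=(\ln n)^{\omega(1)}$ and $a,m,r=n^{o(1)}$. Let $m/c=a^{\kappa+o(1)}$ for a fixed real $\kappa\ge0$. Then every detector has size at least $n^{1+\kappa-o(1)}$. If also $r,c\ge\ln^2n$, then*
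$$\mathbf S(r,c)=n^{1+\kappa+o(1)} .$$

**Proof** Apply Theorem 1 with uniform labels, so that $\pi=p=1/a$. Since $\ln D=o(\ln a)$, we have $\ln(am/(Dc))/\ln a=1+\kappa+o(1)$. Also $n/(Dr)=n^{1-o(1)}$. This gives the lower bound.

For the upper bound, we share work between projections with a common prefix, as in [7], and merge the surviving rows after every column. Put
$$s=\lceil\ln^2n\rceil,\qquad b=\lfloor a/(e^2s)\rfloor=a^{1-o(1)},\qquad k=\lceil\log_bn\rceil\le c .$$
Place the rows at the leaves of a complete $b$-ary tree of height $k$, padding with rows of missing entries. Form the blocks of Section 3 for this $k$. A *prefix* is a sequence of at most $k$ labelled columns, whose columns are distinct and lie in one block.

For a prefix $u$ of length $l$ and a tree vertex $v$ of height $l$, define a set of rows $B(u,v)$ as follows. If $l=0$, it consists of the row at $v$. Otherwise write $u=u'(j,\sigma)$. A child $v'$ of $v$ *passes* if $z_{i,j,\sigma}=1$ for some $i\in B(u',v')$. Let $B(u,v)$ be the union of the sets $B(u',v')$ over the children that pass.

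The circuit stores $|B(u,v)|$ and the $am$ bits $\bigvee_{i\in B(u,v)}z_{i,j,\sigma}$. These are computed from the children with $O(abm)$ monotone gates. The circuit accepts if $|B(u,\mathrm{root})|\ge r$ for some $u$ of length $k$.

*Size.* Put $E=4kam/c$. Then $E\ge b$ and $E=b^{1+\kappa+o(1)}$. At height $l$ there are at most $mE^lb^{k-l}\le mE^k$ pairs $(u,v)$. Since $b^k=n^{1+o(1)}$, the size is at most $n^{1+\kappa+o(1)}$.

*Yes-instances.* Let $u$ consist of $k$ labelled columns of the bicluster from one block. No row of the bicluster is ever discarded along $u$, so the circuit accepts.

*Random matrices.* Fix $u$ of length $k$, and consider the sets defined by its prefixes. Call the edge above a vertex *open* if the vertex passes and its set has fewer than $s$ rows. Expose the columns of $u$ in order. Given the earlier columns, the sets at the current height are determined and disjoint. Their edges are therefore open independently, each with probability at most $s/a$. Hence any $s$ given edges are all open with probability at most $(s/a)^s$.

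If $|B(u,\mathrm{root})|\ge r\ge s$, take a lowest vertex $v$ whose set has at least $s$ rows. Each of these rows is joined to $v$ by open edges. Thus some subtree with top vertex $v$ and exactly $s$ edges is open. Such a subtree is determined by the positions of its edges among the at most $b(s+1)$ edges examined in a breadth-first scan. The number of subtrees is therefore at most $\binom{b(s+1)}s\le(eb)^s$.

The probability for a given $(u,v)$ is at most $(ebs/a)^s\le e^{-s}$. There are $n^{O(1)}$ such pairs, so $X$ is accepted with probability $o(1)$. □

The lower bound of Theorem 4 includes $r=2$. For $\kappa<1$, the value $1+\kappa$ is the exponent that coordinate sampling [8] gives for finding two unusually similar rows. In this range of alphabets, no monotone detector has a smaller exponent.

### 5.3 Limits of the results

Theorem 1 gives nothing when both $a$ and $m/c$ are bounded, as in the simulations of [10]. Removing the factor $D$ from the column term would cover that case, and we leave this open.

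The results also do not bound non-monotone algorithms, which can be faster. For example, convex programming recovers a biclique implanted in a random $n\times n$ matrix in polynomial time once both sides are a large multiple of $\sqrt n$ [3].

# Appendix

## Proof of Theorem 1

We use Janson's inequality in the following form [9, Theorem 2.14]. Keep each element of a finite set independently, and let $A_1,\dots,A_t$ be nonempty subsets. Put
$$\mu=\sum_i\Pr\{A_i\text{ is kept}\},\qquad \Delta=\sum_{A_i\cap A_j\ne\emptyset}\Pr\{A_i\cup A_j\text{ is kept}\},$$
where the second sum is over ordered pairs and includes $i=j$. Then the probability that no $A_i$ is entirely kept is at most $\exp(-\mu^2/(2\Delta))$.

**Parameters.** From now on, patterns use only labels that can occur in $P$. Set
$$\Lambda=\frac D4=8h^2\ln N,\qquad \epsilon=N^{-2h},\qquad x_0=\frac1L\ln\frac m{D\pi c},\qquad y_0=\frac1L\ln\frac n{Dr},$$
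and
$$T_0=p^{-x_0y_0}=\left(\frac n{Dr}\right)^{x_0}=\left(\frac m{D\pi c}\right)^{y_0}.$$
We must show that the circuit has size $M\ge T_0/23$. For a pattern $V$ of type $(x,y)$,
$$\Pr\{V\subseteq P\}\le\left(\frac rn\right)^x\left(\frac{\pi c}m\right)^y=(4\Lambda)^{-(x+y)}\,p^{xy_0+yx_0}.\tag{1}$$

A monotone circuit with positive advantage rejects the empty input. It can therefore accept $[P]$ only if one of its variables lies in $[P]$. This gives $M\ge nm/(3r\pi c)$, which is at least $T_0/3$ if $x_0<1$ or $y_0<1$. So assume that $x_0,y_0\ge1$.

Call a pattern of type $(x,y)$ *small* if $x\le x_0$ and $y\le y_0$. Since $\pi\ge1/a$, we have $x_0+y_0\le h$. The number of small patterns is at most $(n+1)^{x_0}(am+1)^{y_0}\le N^h$. Also $T_0\le N^h$.

**Approximators.** For a monotone real function $H$ on inputs, put
$$H^\circ(Z)=\max\{H([V]) : V\text{ small},\ [V]\subseteq Z\}.$$
A monotone function $F$ is *narrow* if $F^\circ=F$. The function $H^\circ$ is narrow and satisfies $H^\circ\le H$.

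A narrow function $F$ is *closed* if, for every small $V$ and every real $\tau$,
$$\Pr\{F(X\cup[V])\ge\tau\}\ge1-\epsilon\quad\Longrightarrow\quad F([V])\ge\tau .\tag{2}$$

A small pattern $V$ is *critical* for $F$ if $F([V'])<F([V])$ for all $V'\subsetneq V$. The empty pattern is critical. A nonempty critical pattern has both a row and a column, since otherwise $[V]=\emptyset$.

If $F$ is narrow, an inclusion-minimal pattern attaining the maximum in $F^\circ([P])$ is critical. It is empty or has both a row and a column, so $[V]\subseteq[P]$ implies $V\subseteq P$. Thus
$$F([P])=F([V])\quad\text{for some critical }V\subseteq P.\tag{3}$$

**Lemma 2** *For every narrow $F$ there is a closed $F^*\ge F$ with $\Pr\{F^*(X)\ne F(X)\}\le1/T_0$.*

**Proof** While (2) fails, choose a violating pair $(V,\tau)$ with $\tau$ as large as possible. Such a pair exists, because a violating $\tau$ can be rounded up to one of the finitely many values of $F$. Replace $F(Z)$ by $\max\{F(Z),\tau\}$ on all inputs $Z\supseteq[V]$. The function remains narrow.

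This step leaves the sets $\{Z:F(Z)\ge\tau'\}$ unchanged for $\tau'>\tau$. The chosen values of $\tau$ therefore never increase, and each $V$ is chosen at most once.

The step changes the value at $X$ only if $[V]\subseteq X$ and $F(X)<\tau$. In that case $F(X\cup[V])<\tau$, which has probability at most $\epsilon$. The total probability of a change is at most $N^h\epsilon=N^{-h}\le1/T_0$. □

Define $\omega(x,y)=\Lambda^{x+y}p^{-xy}$, and write $\omega(V)$ for its value at the type of $V$.

**Lemma 3** *Let $F$ be closed and let $U$ be a pattern. At most $\omega(x,y)/\omega(U)$ critical patterns of type $(x,y)$ contain $U$.*

**Proof** Let $\mathcal F$ be the family of all critical patterns of type $(x,y)$, which we may assume to be nonempty. Let $\mathcal F_W$ consist of the members that contain $W$. Choose $V$ to maximize $|\mathcal F_V|\,\omega(V)$. If $V\in\mathcal F$, the maximum is $\omega(x,y)$ and the lemma follows. We show that $V\notin\mathcal F$ is impossible.

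Suppose that $V\notin\mathcal F$. Then $V$ is a proper subset of every $Q\in\mathcal F_V$. Each set $A_Q=[Q]\setminus[V]$ has $d=xy-e(V)\ge1$ variables.

First let all variables be kept independently with probability $p$. Then $\mu=|\mathcal F_V|p^d$. If $A_Q$ and $A_{Q'}$ intersect, then $W=Q\cap Q'$ strictly contains $V$, and $|A_Q\cap A_{Q'}|=e(W)-e(V)$. By the choice of $V$,
$$|\mathcal F_W|\,p^{-(e(W)-e(V))}\le|\mathcal F_V|\,\Lambda^{-|W\setminus V|}.$$
Since $|Q|\le h\le\Lambda$, it follows that
$$\Delta\le\sum_{Q\in\mathcal F_V}\ \sum_{V\subsetneq W\subseteq Q}|\mathcal F_W|\,p^{2d-(e(W)-e(V))}\le\mu^2\left(\left(1+\frac1\Lambda\right)^h-1\right)\le\frac{2h}\Lambda\mu^2 .$$
By Janson's inequality, some $A_Q$ is kept with probability at least $1-e^{-\Lambda/(4h)}=1-\epsilon$.

Next we pass from independent variables to $X$, one matrix position at a time. Each $A_Q$ has at most one variable in that position. Once the other positions are fixed, the event that some $A_Q$ is kept is therefore either certain, or says that the position carries a symbol from some set $J$ of possible labels. With independent variables this has probability $1-(1-p)^{|J|}\le p|J|$. With one symbol from the source it has probability at least $p|J|$. No replacement decreases the probability, and so
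$$\Pr\{[Q]\subseteq X\cup[V]\text{ for some }Q\in\mathcal F_V\}\ge1-\epsilon .$$

Let $Q_0$ minimize $F([Q])$ over $\mathcal F_V$. Monotonicity and (2) give $F([V])\ge F([Q_0])$. Since $V\subsetneq Q_0$, this contradicts the criticality of $Q_0$. □

**Lemma 4** *Let $F_1$ and $F_2$ be closed. The probability that $P$ contains a critical pattern $V_1$ of $F_1$ and a critical pattern $V_2$ of $F_2$ whose union is not small is at most $4/T_0$.*

**Proof** Let $V_1$, $V_2$ and $V_1\cap V_2$ have types $(x_1,y_1)$, $(x_2,y_2)$ and $(x_3,y_3)$. Their union has type
$$(x,y)=(x_1+x_2-x_3,\ y_1+y_2-y_3),$$
and $x,y\ge1$. Choose $V_1$, then the intersection, and then $V_2$. By Lemma 3, the number of pairs with these types is at most
$$\omega(x_1,y_1)\binom{x_1}{x_3}\binom{y_1}{y_3}\frac{\omega(x_2,y_2)}{\omega(x_3,y_3)} .$$
By (1), they contribute a probability of at most $\binom{x_1}{x_3}\binom{y_1}{y_3}4^{-(x+y)}p^{\Phi}$, where
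$$\Phi=xy_0+yx_0-x_1y_1-x_2y_2+x_3y_3 .$$

Put $u_i=x_0-x_i\ge0$ and $v_i=y_0-y_i\ge0$ for $i=1,2,3$. Since $x_iy_0+y_ix_0-x_iy_i=x_0y_0-u_iv_i$, we have
$$\Phi=x_0y_0+u_3v_3-u_1v_1-u_2v_2 .$$
The union is not small, so $x>x_0$ or $y>y_0$. If $x>x_0$, then $u_3>u_1+u_2$. Also $v_3\ge\max\{v_1,v_2\}$, and hence $u_3v_3\ge u_1v_1+u_2v_2$. The case $y>y_0$ is symmetric. In both cases $p^\Phi\le p^{x_0y_0}=1/T_0$.

For fixed $x$, the numbers $x_1$ and $x_3$ determine $x_2$, and $\sum_{x_3\le x_1\le x}\binom{x_1}{x_3}<2^{x+1}$. The same holds for the columns. The total probability is therefore at most
$$\frac1{T_0}\sum_{x,y\ge1}2^{x+1}2^{y+1}4^{-(x+y)}=\frac4{T_0}.\qquad\square$$

**Approximating the circuit.** We assign a closed function $F_g$ to each node $g$, starting from the leaves. At a leaf, let $H_g$ be its variable or constant. At a gate $g=\varphi(g_1,g_2)$, let $H_g=\varphi(F_{g_1},F_{g_2})$. In both cases set $F_g=(H_g^\circ)^*$.

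By Lemma 2,
$$\Pr\{F_g(X)>H_g(X)\}\le1/T_0.\tag{4}$$
We claim that also
$$\Pr\{F_g([P])<H_g([P])\}\le4/T_0.\tag{5}$$
At a leaf, $H_g^\circ([P])=H_g([P])$ because $x_0,y_0\ge1$. At a gate, use (3) to choose critical patterns $V_i\subseteq P$ with $F_{g_i}([V_i])=F_{g_i}([P])$. Put $V=V_1\cup V_2$. Since $[V_i]\subseteq[V]\subseteq[P]$, we have $H_g([V])=H_g([P])$. If $V$ is small, then $F_g([P])\ge H_g^\circ([P])=H_g([P])$. Thus Lemma 4 proves (5).

Let $f$ be the function computed by the circuit, and let $F$ be the function assigned to its output. If the event in (4) occurs at no node, induction and the monotonicity of the gates give $F(X)\le f(X)$. Likewise, if the event in (5) occurs at no node, then $F([P])\ge f([P])$. Consequently
$$\frac13\le\Pr\{F([P])\ge1\}-\Pr\{F(X)\ge1\}+\frac{5M}{T_0}.\tag{6}$$

If $F(\emptyset)\ge1$, both probabilities in (6) equal 1. Otherwise, by (3), the event $F([P])\ge1$ requires $P$ to contain a nonempty critical pattern. By (1) and Lemma 3 with $U=\emptyset$, its probability is at most
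$$\sum_{1\le x\le x_0}\ \sum_{1\le y\le y_0}4^{-(x+y)}p^{xy_0+yx_0-xy}\le\sum_{x,y\ge1}4^{-(x+y)}=\frac19 .$$
In both cases (6) gives $5M/T_0\ge2/9$. Hence $M\ge T_0/23$. □
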